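\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\alg}{\textup{\texttt{Trial-CascadeKL-UCB}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\textbf{Piecewise-Stationary Cascading Bandits with Rare Abandonment:\\ The Optimal Exponent Is $1-\frac{1}{2K}$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

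\begin{document}
\maketitle

\begin{abstract}
In a piecewise-stationary cascading bandit, an agent shows $K$ of $L$ items in each of $T$ time slots to a user whose preferences are constant on $N$ segments. Wang et al.\ (2019) gave upper and lower regret bounds of order about $\sqrt{NLT}$. Their lower bound, however, hides a factor of order $2^{-K}$, which is the probability that the user abandons the optimal list without a click. Their upper bound has no such factor. We determine how the regret depends on this abandonment probability $q$. One algorithm, which knows neither $q$ nor $N$ and needs no detectability assumption, has regret $\tO(q^{1-1/(2K)}\sqrt{NLT}+NL)$. For $q\le1/2$ and $K\le L/3$, the first term is minimax optimal up to logarithms, and for fixed $K$ so is the second. Both bounds extend to segments with different lengths and abandonment probabilities. For $K\ge2$, the dependence on $q$ is polynomially better than the $\sqrt q$ of small-loss bounds. The improvement requires control of the order of the list, although the reward does not depend on that order: a policy that keeps a known best item on top has regret $\Omega(\sqrt{qNLT})$ on long segments.
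\end{abstract}

\section{Introduction}
\label{sec:intro}

The cascade model \citep{craswell} describes a user who reads a ranked list from the top and clicks on the first attractive item. If nothing is attractive, the user abandons the list. In cascading bandits (CB) \citep{kveton,combes}, an agent learns from such clicks which $K$ out of $L$ items to show. For stationary users the minimax regret over $T$ time slots is $\widetilde\Theta(\sqrt{LT})$ \citep{vial}; see also \citet{liu}.

Preferences that change abruptly were first treated by \citet{li}, with discounting and sliding windows. \citet{wang} combined uniform exploration with a change-point detector and obtained regret $\mathcal O(\sqrt{NLT\log T})$ for $N$ segments, provided that the gaps and the sizes of the changes are constants and the segments are long. They also gave a lower bound $\Omega(\sqrt{NLT})$. Later work treats combinatorial bandits with triggered arms \citep{chen21} and general detection-based schemes \citep{dal}. A second line of work uses randomized re-exploration to remove detectability assumptions and the knowledge of $N$, for multi-armed bandits (MAB) \citep{auer19,suk,abbasi} and beyond \citep{chen19,weiluo}.

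Our question comes from the lower bound of \citet{wang}. In their hard instance every item attracts the user with probability at least $1/2$, and a factor $(1/2)^{K-1}$ runs through the proof before it is absorbed into the $\Omega(\cdot)$. Up to a constant, this factor is the \emph{abandonment probability} $q$ of the optimal list. Is it an artifact of the proof, or can a changing user who is easy to satisfy really be tracked that cheaply?

None of the worst-case bounds above improves as $q\to0$. The natural guess comes from small-loss bounds \citep{allenberg,neu}, which replace $T$ by the loss of the comparator and are tight for MAB \citep{gerchinovitz}. This suggests $\sqrt{qNLT}$, or $2^{-K/2}\sqrt{NLT}$ on the instance above. Variance-dependent bounds for non-stationary MAB \citep{wei16,zhang} do not suggest anything better, since they keep a monitoring cost of order $\sqrt T$ even without noise. We show that the guess is wrong for every $K\ge2$. Our contributions are as follows.

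\begin{enumerate}
\item \textbf{Regret below the small-loss rate.} If segment $i$ has length $T_i$ and abandonment probability $q_i$, our algorithm has regret
\[
\tO\Big(\sum_{i=1}^N q_i^{\,1-\frac1{2K}}\sqrt{LT_i}+NL\Big).
\]
The notation hides no power of $K$. On the instance of \citet{wang} this is $\tO(2^{-K}\sqrt{NLT}+NL)$, so their hidden factor is real.
\item \textbf{No prior knowledge.} The inputs are $L$, $K$ and $T$. Nothing is assumed about gaps, sizes of changes or lengths of segments.
\item \textbf{A matching lower bound.} The sum above is necessary for all $T_i\ge L$, $q_i\le 1/2$ and $K\le L/3$, even for an agent that is told the change-points and the $q_i$.
\item \textbf{A polynomial price for showing the best item first.} Policies that do so cannot beat $\sqrt{qNLT}$ on long segments.
\end{enumerate}

The closest precedents concern a fixed stationary instance as $T\to\infty$. The gap-dependent lower bound of \citet{kveton} contains the probability that $K-1$ optimal items all fail, and \citet{combes} attain such a constant in front of $\log T$ by exploring in the top position. \citet{kveton} also observed that reversing the list lowers the regret in experiments. Thus the idea of exploring at the top is not ours. To our knowledge, the gap-free exponent $1-1/(2K)$ is new, and so is the fact that it survives the cost of watching for changes.

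Section~\ref{sec:setting} states the problem and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:results} presents the bounds, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Problem Formulation}
\label{sec:setting}

\subsection{Cascade Model and Abandonment}

Let $\mL=\{1,\dots,L\}$, with $L\ge2$, $1\le K\le L$ and $T\ge3$. In time slot $t$, item $\ell$ is attractive with probability $w_t(\ell)$, independently across items and slots. We mostly work with the \emph{miss probability} $x_t(\ell)=1-w_t(\ell)$.

The agent shows an ordered list $\mA_t$ of $K$ distinct items. The user examines them in order and stops at the first attractive one, which is clicked. Every examined item yields an \emph{observation}, equal to $1$ if the item was skipped and $0$ if it was clicked. The list is abandoned with probability $\prod_{a\in\mA_t}x_t(a)$, whatever its order.

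\subsection{Piecewise-Stationary Environments}

The horizon is divided into $N$ consecutive segments of lengths $T_1,\dots,T_N$, and $x_t=x^i$ throughout segment $i$. The segments and the vectors $x^i$ are fixed in advance and unknown to the agent. We allow $x^i=x^{i+1}$. Let $\mA_i^*$ be a set of $K$ items with the smallest values of $x^i$, and let
\[
q_i=\prod_{a\in\mA^*_i}x^i(a)
\]
be the abandonment probability of segment $i$. As in \citet{wang}, the regret is the expected number of clicks lost against the best list of each segment:
\[
\mR(T)=\E\Big[\sum_{i=1}^N\ \sum_{t\text{ in segment }i}\Big(\prod_{a\in\mA_t}x^i(a)-q_i\Big)\Big].
\]
Throughout, $\Lambda=\log(LT)$, and $\tO$ and $\widetilde\Theta$ hide powers of $\Lambda$. The letter $C$ denotes an absolute constant that may change from line to line, and $y_+=\max\{y,0\}$.

\section{Algorithm}
\label{sec:alg}

\subsection{Confidence Intervals and the Change-Point Test}

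Put $\beta=6\Lambda$. A \emph{window} of an item is a nonempty block of consecutive observations of that item. A window of length $n$ and mean $\hat y$ has the closed confidence interval
\[
\{y\in[0,1]:\ n\,\KL(\hat y,y)\le\beta\},
\]
where $\KL$ is the Bernoulli relative entropy. Let $I(\ell)$ be the intersection of the intervals of all windows of $\ell$ since the last restart, with $I(\ell)=[0,1]$ if there are none. The algorithm restarts when some $I(\ell)$ is empty. Tests of this form are studied by \citet{shekhar}.

The period between two restarts is an \emph{epoch}. The index of an item is $u(\ell)=\min I(\ell)$. It is an optimistic estimate of the miss probability, and it never decreases within an epoch.

\subsection{The Trial-Based CB Algorithm}

Let $J=\lfloor\log_2T\rfloor+1$. Time is cut into \emph{frames} of $J+1$ slots: one shuffled slot, followed by one slot for each \emph{lane} $j=0,\dots,J-1$. Let $u_m$ be the indices at the start of frame $m$, after any restart. We use the following objects.
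\begin{itemize}
\item The \emph{base list} $\mB_m$ consists of $K$ items with the smallest indices.
\item The \emph{threshold} $\theta_m$ is the largest index in $\mB_m$.
\item The \emph{cover} $\mP_m$ is $\mB_m$ with one item of index $\theta_m$ removed.
\end{itemize}
With empty products equal to $1$, set
\begin{equation}
\label{eq:def1}
h_m=\prod_{a\in\mP_m}u_m(a),\qquad g_m=\max\{h_m\theta_m,\,1/T\},\qquad s_m=g_m^{\,2-1/K}.
\end{equation}
Thus $g_m$ is the current estimate of the abandonment probability. Let $V_m$ be $\beta L$ plus the sum of $s_{m'}$ over the earlier frames $m'$ of the current epoch, and set
\begin{equation}
\label{eq:def2}
b_m=\sqrt{\beta LV_m},\qquad
\delta_{m,j}=\min\Big\{g_m,\sqrt{\beta s_m/2^j}\Big\},\qquad
p_{m,j}=\min\Big\{1,\frac{L2^j\delta_{m,j}}{b_m}\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{\alg}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $L$, $K$, $T$
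\FOR{$m=1,\dots,\lfloor T/(J+1)\rfloor$}
\STATE If some $I(\ell)$ is empty, discard all observations and trials, and start a new epoch with frame $m$.
\STATE Compute $u_m,\mB_m,\theta_m,\mP_m$ and the quantities in \eqref{eq:def1} and \eqref{eq:def2}.
\STATE \label{line:drop}Drop every trial whose item has a window, collected since the launch of that trial, whose interval has left endpoint at least $\theta_m$.
\STATE For each lane $j$ such that $2^j$ divides $m$: empty the lane, and with probability $p_{m,j}$ launch in it a \emph{trial} of a uniformly random item of $\mL$.
\STATE Show $\mB_m$ in uniformly random order.
\FOR{$j=0,\dots,J-1$}
\STATE If lane $j$ is empty, show $\mB_m$ in any order.
\STATE If it holds a trial of $\ell$, show $\ell$ first. Follow it by $\mB_m\setminus\{\ell\}$ if $\ell\in\mB_m$, and by $\mP_m$ otherwise.
\ENDFOR
\ENDFOR
\STATE Show arbitrary lists in the remaining slots, of which there are at most $J$.
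\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} runs in polynomial time and has three components.

\emph{Shuffling} ensures that the weaker items of the base list are examined often, even when almost every user clicks.

\emph{Trials} look for items that have improved unnoticed. The item on trial is always examined, and a user who skips it still sees the cover. A trial ends as soon as fresh data show that its item does not beat the threshold.

\emph{The launch probabilities} balance the cost of trials against the cost of missed changes. The quantity $b_m$ is the regret that the current epoch can afford. The quantity $\delta_{m,j}$ bounds, up to a constant, the gain per slot from a change that takes $2^j$ observations to detect. Random checks at dyadic scales are due to \citet{auer19}. What is specific here is the cover and the scaling \eqref{eq:def2}.

\section{Theoretical Results}
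\label{sec:results}

\subsection{Regret Upper Bound}

\begin{theorem}
\label{thm:upper}
In every piecewise-stationary environment, \alg{} satisfies
\[
\mR(T)\le\underbrace{C\Lambda^{5/2}\sum_{i=1}^Nq_i^{\,1-\frac1{2K}}\sqrt{LT_i}}_{(a)}\ +\ \underbrace{C\Lambda^5NL}_{(b)} .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Term (b) pays for finding reasonable items after each change. Term (a) pays for choosing among them and for monitoring the others. Its exponent can be understood as follows. If the weakest optimal item has miss probability $\theta$, then $\theta\ge q^{1/K}$. Filling its position is a bandit problem with small-loss regret $\sqrt{\theta LT}$. When the candidate is shown first, it is always observed, but its failure matters only if the other $K-1$ items fail too, which has probability $q/\theta$. The product is $q\sqrt{LT/\theta}\le q^{1-1/(2K)}\sqrt{LT}$.

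The proof must work without knowing $q$, $\theta$ or the other $K-1$ items, any of which may change. It also cannot proceed by estimating the values of lists, since the number of abandonments fluctuates by $\sqrt{qT}$, which can far exceed the target. Instead, we compare the shown list and the optimal list multiplicatively, so that their common items cancel. This splits the regret into estimation error on the base list, undetected gains, and the cost of trials (Lemma~\ref{lem:frame}). Lemmas~\ref{lem:shuffle}--\ref{lem:trials} bound these in terms of the estimates $s_m$. Finally, $s_m$ can be much larger than $q_i^{2-1/K}$ only when the first two errors are large, which gives an inequality that can be solved for the regret.

\subsection{Minimax Regret Lower Bound}

Let $\kappa(q)=K(1-q^{1/K})$. By Bernoulli's inequality, $\kappa(q)\ge1-q$.

\begin{theorem}
\label{thm:lower}
Let $L\ge3K$, and fix $T_i\ge L$ and $q_i\in[0,1/2]$ for $i=1,\dots,N$. For every policy, there is an environment with these segment lengths and abandonment probabilities in which
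\[
\mR(T)\ge\sum_{i=1}^N\Big(\frac{\kappa(q_i)}{40}\,q_i^{\,1-\frac1{2K}}\sqrt{LT_i}+\frac{L}{16K}\Big).
\]
For each $i$ with $L\ge12K\log(1/q_i)$, the term $L/(16K)$ may be replaced by $L/(96\log^2(1/q_i))$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}
\label{cor:minimax}
Fix $K$, and let $L\ge3K$, $T\ge NL$ and $q\le1/2$. Over environments with $N$ segments and $\max_iq_i\le q$, the minimax regret is
\[
\widetilde\Theta\Big(q^{\,1-\frac1{2K}}\sqrt{NLT}+NL\Big).
\]
Only the constant in the lower bound on the second term depends on $K$.
\end{corollary}
\begin{proof}
Use $\sum_i\sqrt{T_i}\le\sqrt{NT}$ in Theorem~\ref{thm:upper}. In Theorem~\ref{thm:lower}, take $q_i=q$ and $T_i\ge\lfloor T/N\rfloor$.
\end{proof}

\subsection{Lower Bound for Showing the Best Item First}

Suppose the agent is told that item $1$ is always the most attractive. Call a policy \emph{best-first} if item $1$ is on top in every list that contains it. Such a policy may still leave item $1$ out.

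\begin{theorem}
\label{thm:order}
Let $K\ge2$ and $L\ge3K$, and fix $q_i\in(0,1/8]$ and $T_i\ge L/q_i$. For every best-first policy, there is an environment with these segment lengths and abandonment probabilities in which item $1$ is always the unique most attractive item and
\[
\mR(T)\ge\frac1{720}\sum_{i=1}^N\sqrt{q_iLT_i}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

\subsection{Discussion}

In the hard instance of \citet{wang} we have $q_i\le2^{-K}$, so $q_i^{1-1/(2K)}\le\sqrt2\cdot2^{-K}$. Theorem~\ref{thm:upper} therefore matches the exponential factor in their lower bound. Their algorithms do not attain it. Suppose that $L\ge3K$ and only one item is ever attractive, with probability $1-q\ge1/2$. Then uniformly explored lists lose a constant per slot on average. Exploring a fraction $p$ of the time costs $\Omega(pT)$ however small $q$ is, and their choice of $p$ gives $pT=\sqrt{NLT\log T}$.

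Bounding each $q_i$ by $1$ in Theorem~\ref{thm:upper} recovers the rate $\tO(\sqrt{NLT})$, with no gaps, no power of $K$ and no knowledge of $N$. At the other extreme, the regret is $\tO(NL)$ as soon as all $q_i\le(NL/T)^{K/(2K-1)}$. For example, take $K=2$ and $q=T^{-2/3}$, with $N$ and $L\ge6$ fixed. The optimal lists lose $T^{1/3}$ users, and every best-first policy has worst-case regret $\Omega(T^{1/6})$. The regret of \alg{} is polylogarithmic in $T$.

\section{Conclusion}
\label{sec:conclusion}

The $\sqrt{NLT}$ cost of tracking a changing user in the cascade model scales with the abandonment probability as $q^{1-1/(2K)}$. A single algorithm attains this rate without information about the environment, and best-first policies cannot. Two gaps remain. We have not optimized the logarithmic factors, and we make no claim about performance at practical horizons. Also, the additive term $NL$ is shown to be tight up to logarithms only when $K$ is polylogarithmic, or when $q\ge T^{-O(1)}$ and $L\ge12K\log(1/q)$. In the other cases our bounds on this term may differ by a further factor of up to $K$.

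\newpage
\appendix
\begin{center}\textbf{\Large Appendices}\end{center}

\section{Detailed Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\subsection{Notation and Elementary Facts}

\paragraph{Frames.} A frame is \emph{pure} if it lies inside one segment. At most $N-1$ frames are not pure. Let $\mF_i$ be the set of pure frames of segment $i$, which is a deterministic interval of integers, and let $\mF=\bigcup_i\mF_i$. Put
\[
S_i=\sum_{m\in\mF_i}s_m,\qquad\Psi=\sum_{i=1}^N\sqrt{L\,\E S_i}.
\]
When a frame $m\in\mF_i$ is fixed, we write $x=x^i$, $w=1-x$, $q=q_i$ and $\mA^*=\mA_i^*$, and we often omit the subscript $m$. Within an epoch, $u_m(\ell)$, $\theta_m$, $g_m$, $s_m$, $V_m$ and $b_m$ are all nondecreasing. Also $s_m\le g_m\le1$, $b_m\ge\beta L$, $\Lambda\ge1$ and $J+1\le C\Lambda$.

\paragraph{A metric.} For $y,z\in[0,1]$, let $d(y,z)=|\arcsin\sqrt y-\arcsin\sqrt z|\le\pi/2$. Writing $d=d(y,z)$, we have $\cos d=\sqrt{yz}+\sqrt{(1-y)(1-z)}$, and therefore
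\begin{equation}
\label{eq:hell}
(\sqrt y-\sqrt z)^2+(\sqrt{1-y}-\sqrt{1-z})^2=2-2\cos d\le d^2\le-2\log\cos d\le\KL(y,z).
\end{equation}
The last step is Jensen's inequality. By the triangle inequality,
\begin{equation}
\label{eq:diam}
d(y,z)^2\le4\beta/n\quad\text{whenever $y$ and $z$ lie in the interval of a window of length at least $n$.}
\end{equation}
Taylor's theorem for $\sin^2$ gives $|y-z|\le2\sqrt{z(1-z)}\,d+d^2$. If $y\le z$, then also $z-y\le2\sqrt z(\sqrt z-\sqrt y)\le2\sqrt z\,d$.

\paragraph{The effect of the cover.} All indices in $\mP$ are at most $\theta$, so $h\le\theta^{K-1}$. Hence
\[
h\le g^{1-1/K}=s/g\le1\qquad\text{and}\qquad h^2\theta\le s .
\]
If $h\theta>0$, then $K(1-\theta)\le\log(1/\theta^K)\le\log(1/(h\theta))$. Moreover $h\theta\log(1/(h\theta))\le g\log T$, because $y\log(1/y)$ increases on $(0,1/T]$. Thus $Kh^2\theta(1-\theta)\le\Lambda s$, which also holds if $h\theta=0$. Consequently, for every $y\in[0,1]$ and $d=d(y,\theta)$,
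\begin{align}
h|y-\theta|&\le2\sqrt{\Lambda s/K}\,d+d^2,\label{eq:H1}\\
h|y-\theta|&\le2\sqrt s\,d+(s/g)\,d^2,\label{eq:H2}\\
h(\theta-y)_+&\le\min\{g,\,2\sqrt s\,d\}.\label{eq:H3}
\end{align}
We will also use
\begin{equation}
\label{eq:tele}
a/\sqrt V\le3\big(\sqrt{V+a}-\sqrt V\big)\qquad\text{for }0\le a\le V.
\end{equation}

\paragraph{The good event.} Let $\mG$ be the event that, for all $i$ and $\ell$, the interval of every window of $\ell$ collected inside segment $i$ contains $x^i(\ell)$. Whether an item is examined in a slot does not depend on its own attraction in that slot. The observations of $\ell$ in segment $i$ can therefore be realized as an initial part of an i.i.d.\ sequence of length $T_i$. Chernoff's bound and a union bound over at most $LT^2$ windows give
\[
\Prob(\mG^c)\le2LT^2e^{-\beta}\le2(LT)^{-4}.
\]
Every nonnegative sum that we bound on $\mG$ below is at most $C(LT)^3$ on all sample paths. So $\mG^c$ adds at most a constant to its expectation, and we absorb this constant without further comment. Conditional expectations are never conditioned on $\mG$.

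\subsection{Proofs of Auxiliary Lemmas}

For an epoch $e$, let $\bar b_e=\sqrt{\beta L(\beta L+\sum_{m\in e}s_m)}$, so that $b_m\le\bar b_e$ for $m\in e$. Let $B=\sum_e\bar b_e$.

\begin{lemma}
\label{lem:epochs}
On $\mG$ there are at most $N$ epochs, and each segment meets at most two of them. Moreover, $\E B\le C(\Lambda^{1/2}\Psi+\Lambda NL)$.
\end{lemma}
\begin{proof}
Work on $\mG$. As long as all observations of an epoch come from segment $i$, we have $x^i(\ell)\in I(\ell)$ for all $\ell$. So an epoch that ends in a restart contains slots on both sides of a boundary between segments. This proves the first sentence.

Now use subadditivity of the square root, separating in each epoch the term $\beta L$, the pure frames of each segment, and the individual frames that are not pure. On $\mG$ this gives
\[
B\le\sqrt{\beta L}\Big(N\sqrt{\beta L}+2\sum_i\sqrt{S_i}+N\Big).
\]
Take expectations and apply Jensen's inequality.
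\end{proof}

Next we decompose the regret of a pure frame $m$. Let $W_m=\sum_{a\in\mB_m}w(a)$ and $d_{m,a}=d(x(a),u_m(a))$. Call the frame \emph{idle} if $h_m\theta_m<1/T$ and $W_m>1+\log T$. Define
\begin{align*}
D_m&=\min\Big\{1,\sum_{a\in\mB_m}d_{m,a}^2\Big\}\ \text{ if the frame is not idle, and } D_m=0\text{ otherwise},\\
U_m&=\sum_{\ell\in\mA^*\setminus\mP_m}h_m(\theta_m-x(\ell))_+,\\
Y_{m,j}&=h_m(x(\ell)-\theta_m)_+\ \text{ if lane $j$ plays a trial of $\ell$ in frame $m$, and }Y_{m,j}=0\text{ otherwise}.
\end{align*}
These are the estimation error, the undetected gain and the cost of a trial. Put
\[
E_m=\sqrt{\Lambda s_mD_m}+D_m+U_m .
\]

\begin{lemma}
\label{lem:frame}
In a pure frame $m$, the list of the shuffled slot has regret at most $1/T+CE_m$. The list of lane $j$ has regret at most $1/T+CE_m+2Y_{m,j}$. Furthermore,
\begin{equation}
\label{eq:self}
s_m\le C\big(q^{2-1/K}+1/T+E_m\big).
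\end{equation}
\end{lemma}
\begin{proof}
Every list of the frame is, as a set, $\mP\cup\{c\}$ for some $c\notin\mP$. Let $F=\prod_{a\in\mP}x(a)$, so that the regret of this list is $Fx(c)-q$. In an idle frame, $F\le e^{-(W-1)}\le1/T$ and $s\le1/T$, and all claims hold. Assume now that the frame is not idle.

Consider the two product Bernoulli laws on $\{0,1\}^{\mP}$ with means $x$ and $u$. The sum of the squared differences of the square roots of their probabilities equals $2-2\prod_{a\in\mP}\cos d_a\le\sum_{a\in\mP}d_a^2$. One term of this sum is $(\sqrt F-\sqrt h)^2$, which is also at most $1$. Hence $(\sqrt F-\sqrt h)^2\le D$, and
\begin{equation}
\label{eq:Fh}
F\le2h+2D,\qquad h\le2F+2D.
\end{equation}
If $a\in\mB$ and $x(a)>\theta$, then $u(a)\le\theta$ implies $d(x(a),\theta)\le d_a$. By \eqref{eq:H1} and Cauchy--Schwarz,
\begin{equation}
\label{eq:O}
O:=\min\Big\{1,\sum_{a\in\mB}h(x(a)-\theta)_+\Big\}\le2\sqrt{\Lambda sD}+D,
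\end{equation}
the case $D=1$ being trivial.

Let $\Gamma=(F\theta-q)_+$. We claim that
\begin{equation}
\label{eq:Gamma}
\Gamma\le2D+2U+2O.
\end{equation}
We may assume $F\theta>0$. Since $|\mA^*\setminus\mP|=|\mP\setminus\mA^*|+1$,
\[
q=F\theta\prod_{\ell\in\mA^*\setminus\mP}\frac{x(\ell)}\theta\prod_{a\in\mP\setminus\mA^*}\frac\theta{x(a)}.
\]
For nonnegative numbers $y_k$ we have $1-\prod_ky_k\le\sum_k(1-y_k)_+$. Also $(1-\theta/x(a))_+\le(x(a)-\theta)_+/\theta$. So $\Gamma\le F\theta\gamma$, where
\[
\gamma=\min\Big\{1,\ \sum_{\ell\in\mA^*\setminus\mP}\frac{(\theta-x(\ell))_+}\theta+\sum_{a\in\mP}\frac{(x(a)-\theta)_+}\theta\Big\}.
\]
By \eqref{eq:Fh}, $F\theta\gamma\le2D+2h\theta\gamma$. Since $h\theta\le1$, we have $h\theta\gamma\le U+O$. This proves \eqref{eq:Gamma}.

It follows that
\[
Fx(c)-q\le\Gamma+F(x(c)-\theta)_+\le\Gamma+2D+2h(x(c)-\theta)_+ .
\]
The last term is at most $2O$ if $c\in\mB$. Otherwise $c$ is on trial in the lane $j$ in question, and the term equals $2Y_{m,j}$. With \eqref{eq:O} and \eqref{eq:Gamma}, this proves the regret bounds.

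Finally, \eqref{eq:Fh} gives $h\theta\le2F\theta+2D\le2q+2\Gamma+2D$. Thus $g\le2q+\rho$, where $\rho=1/T+2\Gamma+2D$. If $g\le4q$, then $s\le16q^{2-1/K}$. Otherwise $s\le g\le2\rho$. This proves \eqref{eq:self}.
\end{proof}

The shuffled slots control the estimation error.

\begin{lemma}
\label{lem:shuffle}
For every segment $i$, we have $\E\sum_{m\in\mF_i}D_m\le C\Lambda^3L$.
\end{lemma}
\begin{proof}
Fix a pure frame that is not idle. Generate the random order by sorting independent uniform labels in $[0,1]$. Given the past, item $a\in\mB$ is examined in the shuffled slot with probability
\[
o_a=\int_0^1\prod_{a'\in\mB\setminus\{a\}}\big(1-v\,w(a')\big)\,dv\ge\int_0^1(1-v)^W\,dv=\frac1{1+W},
\]
because $1-vy\ge(1-v)^y$ for $y\in[0,1]$.

Let $D^\circ=\sum_{a\in\mB}d_a^2$. We claim that $W\le2\Lambda+2D^\circ$. If $h\theta<1/T$, this holds because the frame is not idle. Otherwise $\sum_{a\in\mB}(1-u(a))\le\log(1/(h\theta))\le\Lambda$, and \eqref{eq:hell} gives $w(a)\le2(1-u(a))+2d_a^2$. This proves the claim, and so
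\[
\sum_{a\in\mB}o_ad_a^2\ge\frac{D^\circ}{1+2\Lambda+2D^\circ}\ge\frac D{5\Lambda}.
\]
Consequently,
\[
\E\sum_{m\in\mF_i}D_m\le5\Lambda\,\E\sum_{a\in\mL}\sum_{m\in\mF_i}d_{m,a}^2\,\mathbb I\{a\text{ is examined in the shuffled slot of frame }m\}.
\]
Fix $a$ and an epoch, and consider the $k$th frame $m$ of this epoch that is counted in the inner sum. If $k\ge2$, the earlier observations of $a$ in this epoch and segment form a window of length at least $k-1$. Its interval contains $u_m(a)$ by the definition of the index, and it contains $x(a)$ on $\mG$. By \eqref{eq:diam}, $d_{m,a}^2\le8\beta/k$, which is also true for $k=1$. By Lemma~\ref{lem:epochs}, the double sum is at most $16\beta L(1+\log T)$ on $\mG$.
\end{proof}

We now show that trials are launched often enough to limit the undetected gains.

\begin{lemma}
\label{lem:hidden}
We have $\E\sum_{m\in\mF}U_m\le C(\Lambda^{3/2}\Psi+\Lambda^2NL)$.
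\end{lemma}
\begin{proof}
Consider a pair $(m,\ell)$ with $m\in\mF_i$, $\ell\in\mA_i^*\setminus\mP_m$ and $x(\ell)<\theta_m$. There are at most $K$ such pairs for each $m$. Put
\[
z=h_m(\theta_m-x(\ell)),\qquad d=d(x(\ell),\theta_m)>0.
\]
Let $n=2^j$ be the least power of two that exceeds $4\beta/d^2$. Since $4\beta/d^2>1$,
\begin{equation}
\label{eq:scale}
4\beta/n<d^2\le8\beta/n.
\end{equation}
Let $r_m\ge1$ be the number of frames of $\mF_i$, from $m$ onward, that belong to the epoch of $m$. Call the pair \emph{late} if $r_m<2n$, and \emph{early} otherwise. This classification is used only in pathwise inequalities.

\textbf{Late pairs.} Here $d^2\le16\beta/r_m$. By \eqref{eq:H1}, the late pairs of frame $m$ contribute at most
\[
8\sqrt{K\Lambda\beta s_m/r_m}+16K\beta/r_m .
\]
On $\mG$, Lemma~\ref{lem:epochs} gives $\sum_{m\in\mF_i}1/r_m\le2(1+\log T)$. By Cauchy--Schwarz, the late pairs of segment $i$ contribute at most $C(\Lambda^{3/2}\sqrt{KS_i}+\Lambda^2K)$. Since $K\le L$, the sum of the expectations is within the claimed bound.

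\textbf{Revealing triples.} Call a triple $(m',j,\ell)$ of a frame, a lane and an item \emph{revealing} if:
\begin{itemize}
\item $2^j$ divides $m'$, and the frames $m',\dots,m'+2^j-1$ all belong to one set $\mF_i$;
\item $x^i(\ell)<\min\{\theta_{m'},u_{m'}(\ell)\}$ and $d(x^i(\ell),u_{m'}(\ell))^2>4\beta/2^j$.
\end{itemize}
The environment is fixed, so this property is determined before the launches of frame $m'$ are drawn. The conditional probability that a trial of $\ell$ is then launched in lane $j$ is $p_{m',j}/L$.

Suppose that this happens and that $\mG$ holds. Every window collected during the trial has left endpoint at most $x^i(\ell)<\theta_{m'}$. So line~\ref{line:drop} does not drop the trial. Unless the epoch ends earlier, the trial produces a window of length at least $2^j$ whose interval contains $x^i(\ell)$. By \eqref{eq:diam}, this interval lies strictly to the left of $u_{m'}(\ell)$, and $I(\ell)$ becomes empty. In either case the epoch does not contain frame $m'+2^j$. Hence, on $\mG$, each lane launches at most one revealing triple per epoch. It follows that
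\begin{equation}
\label{eq:reveal}
\E\sum_{(m',j,\ell)\text{ revealing}}\frac{b_{m'}p_{m',j}}L
=\E\sum_{\substack{(m',j,\ell)\text{ revealing}\\\text{and launched}}}b_{m'}\le J\,\E B+C.
\end{equation}

\textbf{Early pairs.} Let $(m,\ell)$ be early. Then $n\le T$, so $j$ is a lane. Let $m'$ be the least multiple of $n$ with $m'\ge m$. The frames $m',\dots,m'+n-1$ belong to $\mF_i$ and to the epoch of $m$. As $\ell\notin\mP_m$,
\[
x(\ell)<\theta_m\le u_m(\ell)\le u_{m'}(\ell)\qquad\text{and}\qquad\theta_m\le\theta_{m'}.
\]
By \eqref{eq:scale}, the triple $(m',j,\ell)$ is revealing. We claim that
\begin{equation}
\label{eq:charge}
z\le\frac{16\,b_{m'}p_{m',j}}{Ln}+\frac{\Lambda\beta Ls_m}{Kb_m}.
\end{equation}
If $p_{m',j}<1$, then \eqref{eq:H3} and \eqref{eq:scale} give $z\le6\delta_{m,j}\le6\delta_{m',j}=6b_{m'}p_{m',j}/(Ln)$. If $p_{m',j}=1$, then \eqref{eq:H1}, the AM--GM inequality and $b_m\ge\beta L$ give
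\[
z\le\frac{2b_md^2}{\beta L}+\frac{\Lambda\beta Ls_m}{Kb_m},
\]
and \eqref{eq:charge} follows from \eqref{eq:scale} and $b_m\le b_{m'}$.

Each triple $(m',j,\ell)$ arises from at most $n=2^j$ early pairs. So the first terms in \eqref{eq:charge} have expected sum at most $16$ times \eqref{eq:reveal}. The second terms add up to at most
\[
\Lambda\sqrt{\beta L}\sum_m\frac{s_m}{\sqrt{V_m}}\le3\Lambda B,
\]
by \eqref{eq:tele} and telescoping within each epoch. Lemma~\ref{lem:epochs} completes the proof.
\end{proof}

The last lemma shows that the trials are affordable.

\begin{lemma}
\label{lem:trials}
For every lane $j$, we have $\E\sum_{m\in\mF}Y_{m,j}\le C(\Lambda^{3/2}\Psi+\Lambda^3NL)$.
\end{lemma}
\begin{proof}
Let $n=2^j$. A \emph{run} is a maximal block of consecutive frames of one set $\mF_i$ in which lane $j$ plays the same trial and $\lfloor\log_2g_m\rfloor$ is constant.

Let $m$ be the $k$th frame of a run with item $\ell$, and suppose that $x(\ell)>\theta_m$ and $\mG$ holds. If $k\ge2$, the observations of $\ell$ in the first $k-1$ frames of the run form a window of length at least $k-1$. Its interval contains $x(\ell)$. Its left endpoint is below $\theta_m$, since the trial has not been dropped. So the interval contains $\theta_m$, and $d(x(\ell),\theta_m)^2\le8\beta/k$. This is also true for $k=1$. By \eqref{eq:H2}, on $\mG$,
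\begin{equation}
\label{eq:Y}
Y_{m,j}\le\sqrt{\frac{32\beta s_m}k}+\frac{s_m}{g_m}\cdot\frac{8\beta}k.
\end{equation}

Call a frame $m'$ that is divisible by $n$ \emph{light} if $ns_{m'}\le V_{m'}$, and \emph{heavy} otherwise. A run is \emph{regular} if it begins in the launch frame of its trial and this frame is light.

\textbf{Irregular runs.} Such a run begins in the first frame of some $\mF_i$, or in a frame where $\lfloor\log_2g_m\rfloor$ increases, or in a heavy frame. Since $g_m\in[1/T,1]$, an epoch has at most $J$ increases. If $m'$ is heavy and $m'+n$ is in the same epoch, then $V_{m'+n}\ge V_{m'}+ns_{m'}>2V_{m'}$. Since $\beta L\le V_m\le\beta L+T$, an epoch has at most $C\Lambda$ heavy frames.

On $\mG$, each segment therefore contains at most $C\Lambda$ irregular runs, and the sum of $1/k$ over their frames is at most $C\Lambda^2$. By \eqref{eq:Y}, $s_m\le g_m$ and Cauchy--Schwarz, those in segment $i$ cost at most $C(\Lambda^{3/2}\sqrt{S_i}+\Lambda^3)$.

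\textbf{Regular runs.} In a run that begins at $m'$ we have $g_m\le2g_{m'}$, so $s_m\le4s_{m'}$ and $s_m/g_m\le2s_{m'}/g_{m'}$. The run has at most $n$ frames. By \eqref{eq:Y}, its cost on $\mG$ is at most $Cc_{m'}$, where
\[
c_{m'}=\sqrt{\beta s_{m'}n}+\Lambda\beta s_{m'}/g_{m'} .
\]
Both $c_{m'}$ and the lightness of $m'$ are determined before the launch. So the expected cost of the regular runs is at most $C+C\,\E\sum_{m'\text{ light}}p_{m',j}c_{m'}$.

Use $\delta_{m',j}\le\sqrt{\beta s_{m'}/n}$ on the first term of $c_{m'}$, and $\delta_{m',j}\le g_{m'}$ on the second. This gives $\delta_{m',j}c_{m'}\le2\Lambda\beta s_{m'}$, and hence
\[
p_{m',j}c_{m'}\le2\Lambda\sqrt{\beta L}\,\frac{ns_{m'}}{\sqrt{V_{m'}}}.
\]
Let $m'$ be light. If $m'+n$ is in the same epoch, \eqref{eq:tele} bounds the last fraction by $3(\sqrt{V_{m'+n}}-\sqrt{V_{m'}})$. Otherwise $m'$ is the last multiple of $n$ in its epoch, and the fraction is at most $\sqrt{V_{m'}}$. Thus $\sum_{m'\text{ light}}p_{m',j}c_{m'}\le8\Lambda B$, and Lemma~\ref{lem:epochs} applies.
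\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Put
\[
Q=\sum_{i=1}^Nq_i^{\,1-\frac1{2K}}\sqrt{LT_i},\qquad X_i=\E\sum_{m\in\mF_i}E_m,\qquad X=\sum_{i=1}^NX_i<\infty .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:shuffle}, $\E\sum_{m\in\mF_i}\sqrt{\Lambda s_mD_m}\le C\Lambda^2\sqrt{L\,\E S_i}$. Together with Lemmas~\ref{lem:shuffle} and~\ref{lem:hidden}, this gives
\begin{equation}
\label{eq:X}
X\le C(\Lambda^2\Psi+\Lambda^3NL).
\end{equation}
Since $|\mF_i|\le T_i/(J+1)$, inequality \eqref{eq:self} gives $\E S_i\le C\big(q_i^{2-1/K}T_i/(J+1)+1+X_i\big)$. Taking square roots and summing over $i$,
\begin{equation}
\label{eq:Psi}
\Psi\le C\Big(\frac Q{\sqrt{J+1}}+N\sqrt L+\sqrt{NLX}\Big).
\end{equation}
Substitute \eqref{eq:Psi} into \eqref{eq:X}, and use $C\Lambda^2\sqrt{NLX}\le X/2+C^2\Lambda^4NL/2$. This bounds $X$, and then \eqref{eq:Psi} bounds $\Psi$:
\[
X+\Lambda^2\Psi\le C\Big(\frac{\Lambda^2Q}{\sqrt{J+1}}+\Lambda^4NL\Big).
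\]
At most $N(J+1)$ slots lie outside the pure frames. By Lemmas~\ref{lem:frame} and~\ref{lem:trials},
\[
\mR(T)\le N(J+1)+1+C(J+1)\big(X+\Lambda^{3/2}\Psi+\Lambda^3NL\big)\le C\big(\Lambda^{5/2}Q+\Lambda^5NL\big).\qedhere
\]
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

In both lower bounds we draw $x^1,\dots,x^N$ independently. The history before segment $i$ is then independent of $x^i$ and can be regarded as internal randomness of the policy. Lower bounds on the average regret in single segments therefore add up, and some fixed environment has at least the average regret. It suffices to treat one segment, of length $n$ and abandonment probability $q$.

The next lemma is a change-of-measure argument in the manner of \citet{auer02}. Instances with $K$ slightly better items were also used by \citet{kveton} and \citet{vial}.

\begin{lemma}
\label{lem:plant}
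Let $L\ge3K$ and $1\le k\le K$. Let $\mH$ be a set of $L-K+k$ \emph{candidate} items, and fix the miss probabilities of the other items. Let $x\in(0,1)$, $w=1-x$, $\mu\ge L$ and $\eta=\frac w5\sqrt{xL/\mu}$. For $G\subseteq\mH$, let $P_G$ be the law of $n$ slots of play when the items of $G$ have miss probability $x$ and the other candidates have miss probability $x+\eta$.

Suppose that under every $P_G$, the expected number of slots in which some candidate is examined is at most $\mu$. If $G$ is a uniformly random $k$-subset of $\mH$, then $\E|G\setminus\mA_t|\ge k/4$ for every $t\le n$.
\end{lemma}
\begin{proof}
Write $G=G'\cup\{\ell\}$, where $G'$ is a uniform $(k-1)$-subset of $\mH$ and $\ell$ is uniform in $\mH\setminus G'$. The latter set has $L-K+1\ge\max\{2K,2L/3\}$ elements. Fix $G'$. The average over $\ell$ of $P_{G'}(\ell\in\mA_t)$ is at most $1/2$.

Let $n_\ell$ be the number of examinations of $\ell$. Under $P_{G'}$, each examination of an item of $\mH\setminus G'$ produces a click with probability $w-\eta\ge w/2$. The expected number of clicks on candidates is at most $\mu$. Hence $\sum_{\ell\in\mH\setminus G'}\E_{G'}n_\ell\le2\mu/w$. By the chain rule for relative entropy,
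\[
D_{\KL}(P_{G'}\,\|\,P_{G'\cup\{\ell\}})=\E_{G'}[n_\ell]\,\KL(x+\eta,x)\le\E_{G'}[n_\ell]\,\frac{\eta^2}{xw}.
\]
The average of this over $\ell$ is at most $3\mu\eta^2/(Lxw^2)=3/25$. By Pinsker's and Jensen's inequalities, the average of $P_{G'\cup\{\ell\}}(\ell\in\mA_t)$ is at most $1/2+\sqrt{3/50}<3/4$.

Given $G$, the item $\ell$ is uniform in $G$ and independent of the play. So $\E|G\cap\mA_t|\le3k/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The first term.} Assume $q>0$, since otherwise the term vanishes. Apply Lemma~\ref{lem:plant} with $k=K$, $\mH=\mL$, $x=q^{1/K}$ and $\mu=n$. The optimal set is $G$, with abandonment probability $q$. A list that omits $v$ items of $G$ has regret $q((1+\eta/x)^v-1)\ge qv\eta/x$. So the average regret is at least
\[
\frac{nq\eta}x\cdot\frac K4=\frac{\kappa(q)}{20}\,q^{\,1-\frac1{2K}}\sqrt{Ln}.
\]

\textbf{The second term.} Give the items of a uniform $k$-subset $G$ of $\mL$ the attraction probability $w=1-q^{1/k}$, where $k\le K$, and give all other items attraction probability $0$. The abandonment probability is again $q$. (The case $k=1$, $q=0$ is an example of \citet{kveton}.)

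Write $G=G'\cup\{\ell\}$ as above. The plays under $G$ and $G'$ can be coupled so that they agree until $\ell$ is first clicked. Hence
\[
P_G(\ell\in\mA_t)\le P_{G'}(\ell\in\mA_t)+w\sum_{t'<t}P_{G'}(\ell\in\mA_{t'}).
\]
Averaging over $\ell$ and $G'$, the probability of a click in slot $t$ is at most
\begin{equation}
\label{eq:search}
w\,\E|G\cap\mA_t|\le kw\cdot\frac{K(1+(t-1)w)}{L-k+1}.
\end{equation}

For $k=1$, this is at most $(1-q)tK/L$. Let $M=\lfloor L/K\rfloor$, so that $3\le M\le n$. The regret in the first $M$ slots is at least
\[
\frac12\sum_{t=1}^M\Big(1-\frac tM\Big)=\frac{M-1}4\ge\frac{M+1}8\ge\frac L{8K}.
\]

For $k=K$, put $\lambda=\log(1/q)\ge Kw$ and assume $L\ge12K\lambda$. Then \eqref{eq:search} is at most $\frac3{2L}(K\lambda+(t-1)\lambda^2)$, which is at most $1/4$ when $t-1\le L/(12\lambda^2)$. All these slots lie in the segment, since $\lambda\ge\log2$ and $n\ge L\ge3$. Each has regret at least $1/4$, for a total of at least $L/(48\lambda^2)$.

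In each segment, use the construction with the larger bound. The maximum of two bounds is at least their mean, which gives the stated constants.
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:order}}
\label{app:order}

\begin{proof}
As in Appendix~\ref{app:lower}, consider one segment, now with $q\le1/8$ and $qn\ge L$. Give item $1$ the miss probability $2q\le1/4$. Use the instances of Lemma~\ref{lem:plant} with
\[
k=K-1,\qquad\mH=\{2,\dots,L\},\qquad x=2^{-1/k}\ge\tfrac12,\qquad\mu=4qn .
\]
For $|G|=k$, item $1$ is the unique most attractive item and $\{1\}\cup G$ is optimal, with abandonment probability $2qx^k=q$. A list with item $1$ has regret at most $q$. A list without it has regret at least $x^K-q\ge1/8$.

Let $\pi$ be a best-first policy. Let $\pi'$ follow $\pi$ until item $1$ has been omitted $\lceil qn\rceil$ times, and show $(1,\dots,K)$ from then on. Fix $G$ with $|G|=k$, and let $\alpha$ be the probability that this count is reached. Then $\mR^\pi\ge\alpha qn/8$, and so
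\[
\mR^{\pi'}\le\mR^\pi+\alpha qn\le9\mR^\pi .
\]

Under $\pi'$, a candidate is examined only if item $1$ is omitted, or is shown first and skipped. For every $G$, the expected number of such slots is at most $\lceil qn\rceil+2qn\le\mu$. So Lemma~\ref{lem:plant} applies to $\pi'$.

A list that omits $v$ items of $G$ is abandoned with probability $q(1+\eta/x)^v$ if it contains item $1$, and with a larger probability otherwise. Using $kw\ge1-x^k=1/2$, the average regret of $\pi'$ is at least
\[
\frac{nq\eta}x\cdot\frac k4=\frac{kw}{40}\sqrt{\frac{qLn}x}\ge\frac{\sqrt{qLn}}{80}.
\]
Dividing by $9$ gives the bound for $\pi$.
\end{proof}

\end{document}
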